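\documentclass[onecolumn,nofootinbib,notitlepage,tightenlines,11pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}[mythm]{Proposition}
\newtheorem{mylem}[mythm]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[mythm]{Definition}

\newcommand{\introsection}[1]{\vspace{2mm}{\bf #1.}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\openone}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Dlog}{Dlog}
\allowdisplaybreaks

\begin{document}

\title{Exact Sum Capacity of Broadcast Channels\\ Close to Generic or Noiseless Orthogonal Links}
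\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A broadcast channel with classical input $X=(X_1,\dots,X_k)$ is orthogonal if the output $B_\ell$ of each receiver depends only on $X_\ell$. We study channels that have this property up to some $\eps\geq0$. For any number of receivers and sufficiently small $\eps$, we prove that the sum capacity is exactly $\max_p\{H(X)-\sum_\ell H(X_\ell|B_\ell)\}$ in two settings. In the first, the outputs may be quantum, and the channel is close to a product of full-rank links taken from an open and dense class. In the second, the outputs are classical and the links are nearly noiseless, and the inputs may be strongly coupled by any convex constraint that admits a distribution of full support. We also determine the maximal weighted sum rate whenever the ratios of the weights are bounded, with the admissible $\eps$ depending on the bound. Marton's coding scheme, which is suboptimal in general, is therefore optimal in these directions on open sets of channels. These sets include channels for which the outer bound of Nair and El Gamal is strictly larger than the sum capacity.
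\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

A \emph{broadcast channel} models one sender who transmits independent messages to several receivers~\cite{cover72}. The largest total rate at which this can be done reliably is the \emph{sum capacity}. Like the quantum capacity, it is known mainly for channels with a special structure, such as degradedness, and a small perturbation of the channel typically destroys that structure.

Sutter, Scholz, Winter, and Renner~\cite{sutter17} addressed this fragility for quantum channels. They showed that if the degradability condition holds up to $\eps$, then the single-letter capacity formulas hold up to $O(\eps\log\frac1\eps)$, and they proposed to carry the idea over to broadcast channels. It has recently been discovered that, for the quantum capacity of channels near the identity, the error term is in fact zero~\cite{bhalerao26,mao26}. This suggests a sharper form of their proposal. Can the capacity of a perturbed broadcast channel be determined exactly?

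We answer this question for the sum capacity near \emph{orthogonal} broadcast channels, in which the sender has a separate link to each receiver. The perturbation is then crosstalk between the links. Since the sender knows all the inputs, it can correlate them so as to reduce the damage, at the price of a smaller input entropy. This is Marton's scheme~\cite{marton79}, and it achieves the sum rate
\begin{equation} \label{eq:intro}
\max_{p}\Big\{H(X_1\dots X_k)-\sum_{\ell=1}^k H(X_\ell|B_\ell)\Big\}\, .
\end{equation}
Marton's inner bound is now known to be suboptimal in general, already for two classical receivers~\cite{huang26}. We prove that \eqref{eq:intro} is nevertheless the sum capacity of all channels in a neighborhood of a generic orthogonal channel, for any number of receivers and for quantum as well as classical outputs (Theorem~\ref{thm:weak}). For classical outputs we prove the same near noiseless links, also under joint input constraints that force the inputs to be strongly correlated, provided they allow a distribution of full support (Theorem~\ref{thm:low}). No symmetry or ordering is required of the perturbation.

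Both theorems extend to weighted sums of rates with weights of bounded ratio. They do not give the entire capacity region, and we do not compute the size of the neighborhoods.

The converse compares each receiver with an auxiliary receiver, by the kind of telescoping sum used in~\cite{sutter17}. There, every term of the sum is bounded by a continuity estimate. Here we construct the auxiliary receiver so that, compared with receiver $\ell$, it learns less about $X_\ell$ and more about the other inputs. The error terms then add up to something nonpositive, even though they are conditioned on quantum systems of unbounded dimension.

\introsection{Structure}
Section~\ref{sec:preliminaries} fixes the setting, reviews earlier work, and collects some tools. Section~\ref{sec:main} states the two theorems, develops the converse bound they share, and proves the first theorem. Section~\ref{sec:low} proves the second. Section~\ref{sec:examples} contains examples, one of which shows that the support condition on the constraint cannot be dropped. The achievability proof and the genericity of our assumption on the links are given in the appendices.

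\section{Preliminaries} \label{sec:preliminaries}

\introsection{Notation}
All alphabets and Hilbert spaces are finite, and logarithms are natural. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, $I(A:B|R)$ for the conditional mutual information, and $D(\alpha\|\beta):=\tr[\alpha(\log\alpha-\log\beta)]$. Classical systems are identified with diagonal quantum systems. The symbols $\norm{\cdot}_1$ and $\norm{\cdot}_2$ denote the trace norm and the Euclidean norm. For Hermitian operators, $\pm Y\leq Z$ means $-Z\leq Y\leq Z$. We set $x_{\leq m}:=(x_1,\dots,x_m)$ and define $x_{<m}$ accordingly.

\introsection{Broadcast channels}
Let $k\geq2$ and $\cX=\cX_1\times\dots\times\cX_k$ with $|\cX_\ell|\geq2$. A broadcast channel $\Psi$ assigns to each $x\in\cX$ a state on $B_1\otimes\dots\otimes B_k$, with marginals $\Psi_\ell(x)$. A code of length $n$ maps independent uniform messages $M_1,\dots,M_k$, possibly at random, to inputs $X^{(1)},\dots,X^{(n)}\in\cX$. Receiver $\ell$ estimates $M_\ell$ by an arbitrary measurement on its $n$ outputs $B_\ell^n$. Rates $(r_1,\dots,r_k)$ are achievable if there is a sequence of codes with these asymptotic rates and vanishing average error.

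An \emph{input constraint} is a compact convex set $\cP$ of distributions on $\cX$. It requires that the average law of $X^{(1)},\dots,X^{(n)}$ has vanishing distance from $\cP$. Average cost constraints are of this form.

For $\gamma\in(0,1]$ let $\cM_\gamma$ be the set of weight vectors with $1\geq\mu_1\geq\dots\geq\mu_k\geq\gamma$. Other orderings are covered by relabeling the receivers. We write $C_\mu(\Psi,\cP)$ for the supremum of $\sum_\ell\mu_\ell r_\ell$ over achievable rates, and $C_\mu(\Psi)$ if there is no constraint. For a distribution $p$ on $\cX$ define
\begin{equation} \label{eq:G}
G_\mu(p):=\sum_{\ell=1}^k\mu_\ell\bigl[H(X_\ell|X_{<\ell})-H(X_\ell|B_\ell)\bigr]
=\sum_{\ell=1}^k\mu_\ell\bigl[I(X_\ell:B_\ell)-I(X_\ell:X_{<\ell})\bigr]\, .
\end{equation}
For $\mu=(1,\dots,1)$, the quantity $C_\mu$ is the sum capacity and $G_\mu$ is the function maximized in~\eqref{eq:intro}. The next statement is a case of Marton coding~\cite{marton79}; see~\cite{savov15,rsw16} for two quantum receivers. Appendix~\ref{app:ach} contains a short proof.

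\begin{myprop} \label{prop:ach}
If $p\in\cP$ satisfies $H(X_\ell|X_{<\ell})>H(X_\ell|B_\ell)$ for all $\ell$, then $C_\mu(\Psi,\cP)\geq G_\mu(p)$.
\end{myprop}

\introsection{Known converses}
For two classical receivers, Marton's bound is known to be tight if one receiver is more capable than the other~\cite{elgamal79}, if one output is a deterministic function of the input~\cite{marton79,gelfand80}, for vector Gaussian channels~\cite{weingarten06}, and for certain products and sums of channels~\cite{geng14,gohari26}. Orthogonal channels are not of the first kind, and the other structures do not survive a general perturbation. The recent preprint~\cite{single26} describes the two-receiver classical region by means of additional auxiliary variables, and recovers Marton's region when these are constant. For three receivers, coset codes can outperform the natural extension of Marton's scheme~\cite{padakandla18}. Quantum broadcast channels were studied in~\cite{yard11,savov15,rsw16}. We are not aware of an earlier converse for~\eqref{eq:intro} under general weak crosstalk, even for two classical receivers.

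The closest earlier method is the auxiliary receiver approach of Gohari and Nair~\cite{gohari22}, and Proposition~\ref{prop:outer} below is a bound of that type. Variables that make the signals conditionally independent go back to Wyner~\cite{wyner75} and were used in converses by Ozarow~\cite{ozarow80} and by Wagner and Anantharam~\cite{wagner08}. Exact sum capacities under weak coupling are known for Gaussian interference channels, where the senders cannot cooperate~\cite{shang09,annapureddy09,motahari09}. What we add is a construction of nested auxiliary receivers, together with the estimates that make the resulting bound tight, including those with quantum side information.

\introsection{The Bogoliubov-Kubo-Mori inner product}
For $\tau>0$, the derivative of the logarithm at $\tau$ is $\Dlog_\tau(Z)=\int_0^\infty(\tau+s)^{-1}Z(\tau+s)^{-1}\,\mathrm{d}s$. For Hermitian $Y,Z$ let $\langle Y,Z\rangle_\tau:=\tr[Y\Dlog_\tau(Z)]$ and $\norm{Z}_\tau^2:=\langle Z,Z\rangle_\tau$. Note that $\langle Y\otimes E,Z\otimes F\rangle_{\tau\otimes\1}=\langle Y,Z\rangle_\tau\tr[EF]$. We use the following standard facts.

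\begin{mylem}[\cite{petz96,lesniewski99,gao22}] \label{lem:bkm}
Let $\tau,\tau',\beta>0$ and $\alpha\geq0$.
\begin{enumerate}[(i)]
\item $D(\alpha\|\beta)-\tr[\alpha-\beta]=\int_0^1(1-t)\norm{\alpha-\beta}^2_{\beta+t(\alpha-\beta)}\mathrm{d}t$.
\item If $\tau\leq\lambda\tau'$, then $\norm{Z}_{\tau'}^2\leq\lambda\norm{Z}_\tau^2$.
\item $\norm{\mathcal{N}(Z)}_{\mathcal{N}(\tau)}\leq\norm{Z}_\tau$ for every quantum channel $\mathcal{N}$.
\item $\Dlog_\tau$ is a positive map and $\Dlog_\tau(\tau)=\1$.
\end{enumerate}
\end{mylem}

As in~\cite{gao22}, statements (i) and (ii) imply for states $\alpha,\beta$ that
\begin{equation} \label{eq:quad}
D(\alpha\|\beta)\geq\frac{1}{2\lambda}\norm{\alpha-\beta}_\tau^2\ \text{ if }\alpha,\beta\leq\lambda\tau\, ,\qquad
D(\alpha\|\beta)\leq\frac{\lambda}{2}\norm{\alpha-\beta}_\tau^2\ \text{ if }\alpha,\beta\geq\frac{\tau}{\lambda}\, .
\end{equation}
Statement (iv) gives $\norm{\sigma}_\tau^2\leq\tr\sigma$ for $0\leq\sigma\leq\tau$. It also gives
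\begin{equation} \label{eq:dom}
|\langle Y,Z\rangle_\tau|\leq\langle Y',Z'\rangle_\tau\quad\text{if}\quad\pm Y\leq Y'\ \text{ and }\pm Z\leq Z'\, ,
\end{equation}
as one sees by expanding $\langle Y'+Y,Z'\mp Z\rangle_\tau+\langle Y'-Y,Z'\pm Z\rangle_\tau\geq0$.

For operators $\tau_a\geq0$ let $\err\{\tau_a\}:=\min\sum_a\tr[\tau_a(\1-T_a)]$, where the minimum is over all measurements $\{T_a\}$. The next lemma is a Barnum-Knill type bound~\cite{barnum02} for the measurement of Beigi and Tomamichel~\cite{beigi24}.

\begin{mylem} \label{lem:pgm}
If $\tau=\sum_a\tau_a>0$, then $\err\{\tau_a\}\leq\sum_{a\neq a'}\langle\tau_a,\tau_{a'}\rangle_\tau\leq2\err\{\tau_a\}$.
\end{mylem}
\begin{proof}
The middle term is the error of the measurement $\{\Dlog_\tau(\tau_a)\}$, which proves the first inequality. It also equals $\tr\tau-\sum_a\norm{\tau_a}_\tau^2$. For an optimal measurement $\{T_a\}$, Lemma~\ref{lem:bkm}(iii) and the Cauchy-Schwarz inequality give
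\[
\sum_a\norm{\tau_a}^2_\tau\geq\sum_{a:\,T_a\neq0}\frac{\tr[\tau_aT_a]^2}{\tr[\tau T_a]}\geq\frac{(\tr\tau-\err\{\tau_a\})^2}{\tr\tau}\geq\tr\tau-2\err\{\tau_a\}\, .\qedhere
\]
\end{proof}

\section{Approximately orthogonal broadcast channels} \label{sec:main}

A \emph{link} is a map $\Phi$ from an alphabet to the states of one system. Its capacity $\chi(\Phi)$ is the maximal mutual information between input and output.

\begin{mydef}[Regular link] \label{def:regular}
A link $\Phi$ is \emph{regular} if its states are positive definite and pairwise distinct, and it has a capacity-achieving input distribution $u$, with support $\cS$ and average output $\bar\Phi$, such that
\begin{enumerate}[(i)]
\item the states $\Phi(a)$ with $a\in\cS$ are linearly independent, and
\item $D(\Phi(a)\|\bar\Phi)<\chi(\Phi)$ for all $a\notin\cS$.
\end{enumerate}
\end{mydef}

The optimal average output of a link is always unique, so these conditions make $u$ unique. Regular links are open and dense among all links, and also among classical links (Proposition~\ref{prop:generic}). Every binary link with two distinct positive definite states is regular.

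\begin{mydef}[$\eps$-close, $\eps$-noiseless]
A broadcast channel $\Psi$ is \emph{$\eps$-close} to links $\Phi_1,\dots,\Phi_k$ if $\norm{\Psi_\ell(x)-\Phi_\ell(x_\ell)}_1\leq\eps$ for all $\ell$ and $x$. It is \emph{$\eps$-noiseless} if each $B_\ell$ is classical, takes values in an alphabet containing $\cX_\ell$, and satisfies $\Pr[B_\ell=x_\ell\,|\,X=x]\geq1-\eps$ for all $x$.
\end{mydef}

\begin{mythm}[Weak crosstalk] \label{thm:weak}
Let $\Phi_1,\dots,\Phi_k$ be regular links and let $\gamma\in(0,1]$. There is $\eps>0$ such that every broadcast channel $\Psi$ that is $\eps$-close to these links satisfies
\[
C_\mu(\Psi)=\max_pG_\mu(p)\qquad\text{for all }\mu\in\cM_\gamma\, .
\]
\end{mythm}

\begin{mythm}[Low noise] \label{thm:low}
Let $\cP$ be an input constraint that contains a distribution of full support, and let $\gamma\in(0,1]$. There is $\eps>0$, depending only on the input alphabets, $\cP$, and $\gamma$, such that every $\eps$-noiseless broadcast channel $\Psi$ satisfies
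\[
C_\mu(\Psi,\cP)=\max_{p\in\cP}G_\mu(p)\qquad\text{for all }\mu\in\cM_\gamma\, .
\]
\end{mythm}

The proofs have three steps. We first construct the auxiliary receivers. We then bound the rate of any code by a linear term plus a sum of single-letter defects. Finally we estimate the defects, and only this step differs between the two theorems.

\subsection{Auxiliary receivers}

\begin{mydef}[Decoupler]
Let $Q$ be a distribution of full support on a product set $\cS=\cS_1\times\dots\times\cS_k$. A \emph{decoupler} for $Q$ is a classical channel from $\cS$ to a tuple $(K_1,\dots,K_k)$, with positive transition probabilities, such that for each $m$ the variable $J_m:=(K_1,\dots,K_m)$ has two properties. Its law $J_m(\cdot|x)$ depends only on $x_{\leq m}$, and for $X\sim Q$ the variables $X_1,\dots,X_m$ are independent given $J_m$. We call it a \emph{$(\Lambda,c)$-decoupler} if in addition
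\begin{equation} \label{eq:Lc}
J_k(j|x)\leq\Lambda J_k(j|x')\qquad\text{and}\qquad\sum_j\Big|\sum_{x\in\cS}J_k(j|x)\,v_x\Big|^2\geq c\sum_{x\in\cS}|v_x|^2
\end{equation}
for all $j,x,x'$ and all real vectors $v$.
\end{mydef}

The first inequality in~\eqref{eq:Lc} is inherited by every $J_m$. The second remains valid if the $v_x$ are vectors in a real Hilbert space.

\begin{mylem}[Existence of decouplers] \label{lem:dec} \
\begin{enumerate}[(i)]
\item For every $q_0>0$ there are $\Lambda<\infty$ and $c>0$ such that every $Q$ with $\min_xQ(x)\geq q_0$ has a $(\Lambda,c)$-decoupler.
\item Let $u$ be a product distribution of full support on $\cS$ and let $\Lambda>1$. There is $c>0$ such that every $Q$ in some neighborhood of $u$ has a $(\Lambda,c)$-decoupler.
\end{enumerate}
\end{mylem}
\begin{proof}
Let $J_0$ be trivial, and suppose $J_{m-1}$ has been constructed. Fix one of its values $j$, and let $p$ be the law of $X_{\leq m}$ given $j$. Choose $r\in(0,1)$ and distributions $v_\ell$ of full support on $\cS_\ell$. For $z\in\cS_1\times\dots\times\cS_m$ put
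\[
T(x_{\leq m}|z):=\prod_{\ell\leq m}\bigl(r\,\delta_{x_\ell,z_\ell}+(1-r)v_\ell(x_\ell)\bigr)\, .
\]
This is an invertible stochastic matrix with positive entries. If $w:=T^{-1}p$ has positive entries, we generate $K_m=z$ with probability $w(z)T(x_{\leq m}|z)/p(x_{\leq m})$. The law of $X_{\leq m}$ given $(j,z)$ is then the product distribution $T(\cdot|z)$, as required. At the last stage we have
\begin{equation} \label{eq:factor}
J_k(j,z|x)=w(z)\,T(x|z)\,\frac{J_{k-1}(j|x)}{p(x)}\, .
\end{equation}
For fixed $j$ this is an invertible matrix in $(z,x)$. Its smallest singular value gives the constant $c$.

For (i), take all $v_\ell$ uniform. By induction, the transition probabilities of $J_{m-1}$ are at least some $s>0$ that does not depend on $Q$. Hence $p\geq q_0s$. Since $T^{-1}$ tends to the identity as $r\to1$, we can choose $r<1$ independently of $Q$ such that $w\geq q_0s/2$. The transition probabilities of $J_m$ are then again uniformly bounded below, which gives $\Lambda$. The three factors in~\eqref{eq:factor} have uniformly bounded inverses, which gives $c$.

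For (ii), first let $Q=u$. Then $p$ is a product distribution at every stage, and we take the $v_\ell$ to be its marginals. In this case $w=p$, and $K_m$ has the law $\prod_{\ell\leq m}(r\delta_{x_\ell,z_\ell}+(1-r)v_\ell(z_\ell))$. As $r\to0$, induction on $m$ shows that $v_\ell\to u_\ell$ and that all likelihood ratios tend to one. Fix $r$ such that those of $J_k$ are strictly below $\Lambda$. Now keep all the matrices $T$ fixed and vary $Q$. The vectors $w$ and the channel $J_k$ depend continuously on $Q$, so all the required properties hold near $u$.
\end{proof}

\subsection{A converse bound with single-letter defects}

Fix a product set $\cS\subseteq\cX$, a distribution $Q$ with support $\cS$, and a decoupler for $Q$. We extend the decoupler to $\cX$ by treating every input outside $\cS$ as one fixed element of $\cS$. We assume that $\cS=\cX$ or that all $\Psi_\ell(x)$ are positive definite, so that the quantities below are finite.

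When a receiver $\ell$ is fixed, we write $A:=X_\ell$ and $a:=x_\ell$. Let $Q(\cdot|a)$ be the conditional law of $X$ given $A=a$. For $a\notin\cS_\ell$, let it be any distribution on the inputs with $x_\ell=a$. Let $L$ be one of the outputs $B_\ell$ or $J_m$, with state $L(x)$ on input $x$, and define
\[
L_a:=\sum_xQ(x|a)L(x)\, ,\qquad\bar L:=\sum_xQ(x)L(x)\, ,\qquad\imath_{\ell,L}(x):=\tr\bigl[L(x)(\log L_{x_\ell}-\log\bar L)\bigr]\, .
\]
Consider an arbitrary classical-quantum state of $X$ and a system $R$, in which $X$ need not have the law $Q$. Generate $L$ from $X$ and put
\begin{align*}
d_L(R)&:=-H(L|R)-\E\tr[L(X)\log\bar L]=D(\rho_{RL}\|\rho_R\otimes\bar L)\, ,\\
e_L(R)&:=-H(L|R)-\E\tr[L(X)\log L_A]\, .
\end{align*}
For a state of $X$ and two systems $M,R$, the \emph{defect} is
\begin{equation} \label{eq:defect}
\delta_{\ell,m}(M,R):=\Bigl(1-\frac1k\Bigr)\bigl[d_{J_m}(R)-d_{B_\ell}(R)\bigr]+e_{B_\ell}(MR)-e_{J_m}(MR)\, .
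\end{equation}
Finally, let $\nu_m:=\mu_m-\mu_{m+1}$ with $\mu_{k+1}:=0$. For $\mu\in\cM_\gamma$ we have $\nu_m\geq0$, $\nu_k\geq\gamma$, and $\sum_m\nu_m\leq1$. Define
\begin{equation} \label{eq:g}
g(x):=\sum_{m=1}^k\nu_m\Big[D\bigl(J_m(x)\|\bar J_m\bigr)+\sum_{\ell\leq m}\bigl(\imath_{\ell,B_\ell}(x)-\imath_{\ell,J_m}(x)\bigr)\Big]\, .
\end{equation}

\begin{myprop} \label{prop:outer}
Consider any code of length $n$, and apply the decoupler independently to each input. Let $R^i_{\ell,m}:=B_\ell^{(1)}\dots B_\ell^{(i-1)}J_m^{(i+1)}\dots J_m^{(n)}$. Then
\begin{equation} \label{eq:outer}
\sum_\ell\mu_\ell I(M_\ell:B_\ell^n)\leq\sum_{i=1}^n\Big[\E\,g(X^{(i)})+\sum_\ell\sum_{m\geq\ell}\nu_m\,\delta_{\ell,m}(M_\ell,R^i_{\ell,m})\Big]\, ,
\end{equation}
where the $i$-th defect is evaluated for the input $X^{(i)}$. Moreover, $g$ is the tangent to $G_\mu$ at $Q$, in the sense that every distribution $p$ on $\cS$ satisfies
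\begin{equation} \label{eq:tangent}
\E_p\,g=G_\mu(Q)+\frac{\mathrm{d}}{\mathrm{d}t}G_\mu\bigl(Q+t(p-Q)\bigr)\Big|_{t=0}\, .
\end{equation}
\end{myprop}
\begin{proof}
Let $D_L:=D(\rho_{L^n}\|\bar L^{\otimes n})$ and, for fixed $\ell$, let $E_L:=-H(L^n|M_\ell)-\sum_i\E\tr[L(X^{(i)})\log L_{A^{(i)}}]$. By definition,
\begin{equation} \label{eq:IML}
I(M_\ell:L^n)=\sum_i\E\,\imath_{\ell,L}(X^{(i)})-D_L+E_L\, .
\end{equation}
The messages are independent, so that
\[
\sum_{\ell\leq m}I(M_\ell:J_m^n)\leq I(M_1\dots M_m:J_m^n)\leq I(X^{(1)}\dots X^{(n)}:J_m^n)=\sum_i\E\,D\bigl(J_m(X^{(i)})\|\bar J_m\bigr)-D_{J_m}\, .
\]
Since $m\leq k$ and $D_{J_m}\geq0$, this gives
\begin{equation} \label{eq:aux}
\sum_{\ell\leq m}I(M_\ell:B_\ell^n)\leq\sum_i\E\,D\bigl(J_m(X^{(i)})\|\bar J_m\bigr)+\sum_{\ell\leq m}\Big[I(M_\ell:B_\ell^n)-I(M_\ell:J_m^n)-\frac1kD_{J_m}\Big]\, .
\end{equation}
By~\eqref{eq:IML} and $D_{B_\ell}\geq0$, the last bracket is at most
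\begin{equation} \label{eq:bracket}
\sum_i\E\bigl[(\imath_{\ell,B_\ell}-\imath_{\ell,J_m})(X^{(i)})\bigr]+\Bigl(1-\frac1k\Bigr)(D_{J_m}-D_{B_\ell})+E_{B_\ell}-E_{J_m}\, .
\end{equation}
Replacing one output at a time yields the telescoping identity
\[
H(B_\ell^n)-H(J_m^n)=\sum_i\bigl[H(B_\ell^{(i)}|R^i_{\ell,m})-H(J_m^{(i)}|R^i_{\ell,m})\bigr]\, ,
\]
and the same identity holds with additional conditioning on $M_\ell$. Given $X^{(i)}$, the outputs at time $i$ are independent of $M_\ell R^i_{\ell,m}$. Hence the terms after the first sum in~\eqref{eq:bracket} add up to $\sum_i\delta_{\ell,m}(M_\ell,R^i_{\ell,m})$. Multiplying~\eqref{eq:aux} by $\nu_m$ and summing over $m$ proves~\eqref{eq:outer}.

For $x\in\cS$, Bayes' rule and the two properties of $J_m$ give
\[
D\bigl(J_m(x)\|\bar J_m\bigr)-\sum_{\ell\leq m}\imath_{\ell,J_m}(x)
=\sum_jJ_m(j|x)\log\Big[\frac{Q(x_{\leq m}|j)}{Q(x_{\leq m})}\prod_{\ell\leq m}\frac{Q(x_\ell)}{Q(x_\ell|j)}\Big]
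=\log\frac{\prod_{\ell\leq m}Q(x_\ell)}{Q(x_{\leq m})}\, .
\]
Therefore $g(x)=\sum_\ell\mu_\ell\bigl[\imath_{\ell,B_\ell}(x)-\log\frac{Q(x_\ell|x_{<\ell})}{Q(x_\ell)}\bigr]$ on $\cS$. This function has mean $G_\mu(Q)$ under $Q$. Differentiating the second expression in~\eqref{eq:G} along $p-Q$ gives $\sum_x(p(x)-Q(x))g(x)$, which proves~\eqref{eq:tangent}.
\end{proof}

By Fano's inequality and the Holevo bound, the left-hand side of~\eqref{eq:outer} is at least $n\sum_\ell\mu_\ell r_\ell-o(n)$ along any sequence of reliable codes. It remains to estimate the defects.

\subsection{Defects with quantum side information}

We write $\rho_{XR}=\sum_x\proj{x}\otimes\sigma_x$ and $\rho:=\sum_x\sigma_x$, and restrict $R$ to the support of $\rho$. For fixed $\ell$ let $\sigma_a:=\sum_{x:\,x_\ell=a}\sigma_x$, and let $P_e:=\err\{\sigma_a\}$ be the least error probability for guessing $A$ from $R$. Resampling $X$ from $Q(\cdot|A)$ before generating $L$ produces the state
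\[
\bar\rho_{ARL}:=\sum_a\proj{a}\otimes\sigma_a\otimes L_a\, .
\]
The first lemma compares two quantities with $P_e$. It matters that both bounds are linear in $P_e$, with no logarithmic factor, and do not depend on the dimension of $R$.

\begin{mylem} \label{lem:guess}
Suppose that all $L_a$ are positive definite, and let $\Gamma_a:=\log\bar\rho_{RL}-\log(\rho\otimes L_a)$.
\begin{enumerate}[(i)]
\item If $L_a\leq\lambda L_{a'}$ for all $a,a'$, and $\pm Z\leq\zeta\,\sigma_a\otimes L_a$, then $|\tr[Z\Gamma_a]|\leq2\zeta(\lambda-1)P_e$.
\item If there is an operator $\frac14\1\leq T\leq\frac34\1$ with $|\tr[T(L_a-L_{a'})]|\geq s$ for all $a\neq a'$, then $I(A:L|R)_{\bar\rho}\geq s^2P_e/64$.
\end{enumerate}
\end{mylem}
\begin{proof}
For (i), fix $a$ and let $\tau_{t,a'}:=\sigma_{a'}\otimes((1-t)L_a+tL_{a'})$ and $\tau_t:=\sum_{a'}\tau_{t,a'}$. Then $\tau_0=\rho\otimes L_a$ and $\tau_1=\bar\rho_{RL}$, so that
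\[
\tr[Z\Gamma_a]=\int_0^1\sum_{a'\neq a}\bigl\langle Z,\sigma_{a'}\otimes(L_{a'}-L_a)\bigr\rangle_{\tau_t}\mathrm{d}t\, .
\]
We have $\pm Z\leq\zeta\tau_{t,a}$ and $\pm\sigma_{a'}\otimes(L_{a'}-L_a)\leq(\lambda-1)\tau_{t,a'}$. By~\eqref{eq:dom} and Lemma~\ref{lem:pgm}, the integrand has modulus at most $2\zeta(\lambda-1)\err\{\tau_{t,a'}\}$. This error is at most $P_e$, because a measurement may ignore $L$.

For (ii), measure $L$ with $\{T,\1-T\}$ and call the outcome $Y$. With $y_a:=\tr[TL_a]$, data processing gives $I(A:L|R)_{\bar\rho}\geq I(A:Y|R)=F(y)+F(1-y)$, where
\[
F(y):=\sum_ay_a\log(2y_a)\tr\sigma_a-D\Big(\sum_ay_a\sigma_a\Big\|\frac\rho2\Big)\, .
\]
Put $v_a:=y_a-\frac12$, $c_a:=\frac12+tv_a$, and $\tau_t:=\sum_ac_a\sigma_a$. By Lemma~\ref{lem:bkm}(i) and (iv),
\begin{align*}
F(y)&=\int_0^1(1-t)\Big[\sum_a\frac{v_a^2}{c_a}\tr\sigma_a-\Big\lVert\sum_av_a\sigma_a\Big\rVert_{\tau_t}^2\Big]\mathrm{d}t\\
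&=\frac12\int_0^1(1-t)\sum_{a\neq a'}\Big(\frac{v_a}{c_a}-\frac{v_{a'}}{c_{a'}}\Big)^2\langle c_a\sigma_a,c_{a'}\sigma_{a'}\rangle_{\tau_t}\,\mathrm{d}t\, .
\end{align*}
Every term is nonnegative, and the same calculation shows that $F(1-y)\geq0$. Furthermore, $|v_a/c_a-v_{a'}/c_{a'}|=|v_a-v_{a'}|/(2c_ac_{a'})\geq s/2$. By Lemma~\ref{lem:pgm}, the inner products sum to at least $\err\{c_a\sigma_a\}\geq P_e/4$. Hence $F(y)\geq s^2P_e/64$.
\end{proof}

We now turn to the setting of Theorem~\ref{thm:weak}. Let $u_\ell$ be the optimal input of $\Phi_\ell$, let $\cS_\ell$ be its support, and put $u:=u_1\times\dots\times u_k$. For a state $\rho_{XR}$ define $\Delta_x:=\sigma_x-Q(x|x_\ell)\,\sigma_{x_\ell}$ and
\[
N(R):=\sum_x\norm{\Delta_x}_\rho^2\, ,\qquad
W_m(R):=\sum_j\frac{1}{\bar J_m(j)}\Big\lVert\sum_xJ_m(j|x)\Delta_x\Big\rVert_\rho^2\, ,\qquad b:=\Pr[X\notin\cS]\, .
\]
The quantities $N$ and $W_m$ depend on $\ell$. By Lemma~\ref{lem:bkm}(iii), they do not increase when a part of $R$ is discarded.

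\begin{mylem} \label{lem:qdefect}
There are $C<\infty$, $\Lambda_0>1$, and $\eps_1>0$, depending only on the regular links, with the following property. If $\Psi$ is $\eps$-close to the links with $\eps\leq\eps_1$, and $Q$ has support $\cS$ and a $(\Lambda,c)$-decoupler with $\Lambda\leq\Lambda_0$, then every state of $XMR$ satisfies
\[
\delta_{\ell,m}(M,R)\leq-\frac{1}{8k}W_m(MR)+C\eps^2N(MR)+C(\Lambda-1)^2\,b\, .
\]
\end{mylem}
\begin{proof}
We abbreviate $B=B_\ell$, $J=J_m$, $W=W_m$. The letter $C$ denotes constants that depend only on the links and may change from line to line. For small $\eps_1$, regularity provides $\kappa>0$ such that $B(x)\geq\kappa\1$ for all $x$, the Gram matrix $(\tr[B_aB_{a'}])_{a,a'\in\cS_\ell}$ is at least $\kappa\1$, and Lemma~\ref{lem:guess}(ii) applies to $B$ with $s=\kappa$. For the last point, note that a generic $T$ separates finitely many distinct states.

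For both outputs, $\rho_{RL}-\bar\rho_{RL}=\sum_x\Delta_x\otimes L(x)$. Since $\sum_{x:\,x_\ell=a}\Delta_x=0$ for each $a$, we may replace $B(x)$ in this sum by $B(x)-\Phi_\ell(x_\ell)$. Hence
\begin{equation} \label{eq:norms}
\norm{\rho_{RB}-\bar\rho_{RB}}^2_{\rho\otimes\1}\leq C\eps^2N(R)\, ,\qquad\norm{\rho_{RJ}-\bar\rho_{RJ}}^2_{\rho\otimes\bar J}=W(R)\, .
\end{equation}
The states $\rho_{RB}$, $\bar\rho_{RB}$, and $\rho\otimes\bar B$ lie between $\kappa\rho\otimes\1$ and $\rho\otimes\1$. The states $\rho_{RJ}$ and $\bar\rho_{RJ}$ lie between $\Lambda^{-1}\rho\otimes\bar J$ and $\Lambda\rho\otimes\bar J$. We can therefore apply~\eqref{eq:quad} to all of them.

We first estimate $e_B-e_J$. With $Z_a:=\sum_{x:\,x_\ell=a}\sigma_x\otimes L(x)$, the definition of $e_L$ can be rewritten as
\[
e_L(R)=D(\rho_{RL}\|\bar\rho_{RL})+\sum_a\tr[Z_a\Gamma_a]\, .
\]
For $L=J$ we have $0\leq Z_a\leq\Lambda\sigma_a\otimes J_a$. Lemma~\ref{lem:guess}(i), \eqref{eq:quad}, and \eqref{eq:norms} give
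\[
e_J(R)\geq\frac{1}{2\Lambda}W(R)-2|\cX_\ell|\Lambda(\Lambda-1)P_e\, .
\]
For $L=B$ write $Z_a=\sigma_a\otimes B_a+Z'_a$, where $\pm Z'_a\leq(2\eps/\kappa)\,\sigma_a\otimes B_a$. The first part contributes $\sum_a\tr[(\sigma_a\otimes B_a)\Gamma_a]=-I(A:B|R)_{\bar\rho}$. Both statements of Lemma~\ref{lem:guess}, the first with $\lambda=1/\kappa$, now give
\[
e_B(R)\leq C\eps^2N(R)-\frac{\kappa^2}{64}P_e+C\eps P_e\, .
\]
If $\eps_1$ and $\Lambda_0-1$ are small, the total coefficient of $P_e$ in $e_B-e_J$ is negative. Applying the two bounds to the system $MR$, we obtain
\begin{equation} \label{eq:epart}
e_B(MR)-e_J(MR)\leq-\frac{1}{2\Lambda}W(MR)+C\eps^2N(MR)\, .
\end{equation}

We next estimate $d_J-d_B$. Let $\xi_a:=\sigma_a-Q(a)\rho$ and $V:=\sum_a\norm{\xi_a}_\rho^2$. As $\sum_a\xi_a=0$, we have $\bar\rho_{RJ}-\rho\otimes\bar J=\sum_a\xi_a\otimes(J_a-\bar J)$, and here $|J_a(j)-\bar J(j)|\leq(\Lambda-1)\bar J(j)$. By~\eqref{eq:quad} and the inequality $\norm{Y+Z}^2\leq(1+\frac1{2k})\norm{Y}^2+(1+2k)\norm{Z}^2$,
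\begin{equation} \label{eq:dJ}
d_J(R)\leq\frac\Lambda2\norm{\rho_{RJ}-\rho\otimes\bar J}^2_{\rho\otimes\bar J}\leq\frac\Lambda2\Bigl(1+\frac1{2k}\Bigr)W(R)+C(\Lambda-1)^2V\, .
\end{equation}
To bound $V$, note that $\norm{\xi_a}_\rho^2\leq\tr\sigma_a\leq b$ for $a\notin\cS_\ell$, and that
\[
\sum_{a\in\cS_\ell}\xi_a\otimes B_a=(\rho_{RB}-\rho\otimes\bar B)-(\rho_{RB}-\bar\rho_{RB})-\sum_{a\notin\cS_\ell}\xi_a\otimes B_a\, .
\]
Take squared norms at $\rho\otimes\1$. The left-hand side gives at least $\kappa\sum_{a\in\cS_\ell}\norm{\xi_a}^2_\rho$, and the first term on the right gives at most $2d_B(R)$ by~\eqref{eq:quad}. Thus $V\leq C(d_B(R)+\eps^2N(R)+b)$. We insert this into~\eqref{eq:dJ} and take $\Lambda_0$ so close to one that the coefficient of $d_B(R)$ is at most one. Then
\begin{equation} \label{eq:dpart}
d_J(R)-d_B(R)\leq\frac\Lambda2\Bigl(1+\frac1{2k}\Bigr)W(R)+C\eps^2N(R)+C(\Lambda-1)^2b\, .
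\end{equation}

Finally, insert~\eqref{eq:epart} and~\eqref{eq:dpart} into~\eqref{eq:defect}, and use $W(R)\leq W(MR)$ and $N(R)\leq N(MR)$. Because $(1-\frac1k)(1+\frac1{2k})\leq1-\frac1{2k}$, the coefficient of $W(MR)$ is at most $\frac\Lambda2(1-\frac1{2k})-\frac1{2\Lambda}$. This tends to $-\frac1{4k}$ as $\Lambda\to1$, so it is below $-\frac1{8k}$ for a suitable $\Lambda_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For $\eps=0$, the second expression in~\eqref{eq:G} shows that $u$ is the unique maximizer of $G_\mu$, with value $\sum_\ell\mu_\ell\chi(\Phi_\ell)$. The function $G_\mu(p)$ is jointly continuous in $(\mu,\Psi,p)$, and $\cM_\gamma$ is compact. Hence its maximizers tend to $u$ as $\eps\to0$, uniformly in $\mu$ and $\Psi$. The same is true of its maximizers among the distributions on $\cS$. Since $\chi(\Phi_\ell)>0$, Proposition~\ref{prop:ach} gives $C_\mu(\Psi)\geq\max_pG_\mu(p)$ for small $\eps$.

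For the converse, let $Q$ maximize $G_\mu$ among the distributions on $\cS$. Let $s>0$ be such that $D(\Phi_\ell(a)\|\bar\Phi_\ell)\leq\chi(\Phi_\ell)-s$ for all $\ell$ and all $a\notin\cS_\ell$. With the constants of Lemma~\ref{lem:qdefect}, fix $\Lambda\in(1,\Lambda_0]$ such that
\[
(k+1)\log\Lambda\leq\frac{\gamma s}4\qquad\text{and}\qquad kC(\Lambda-1)^2\leq\frac{\gamma s}4\, .
\]
For small $\eps$, the distribution $Q$ has support $\cS$. By Lemma~\ref{lem:dec}(ii) it has a $(\Lambda,c)$-decoupler, where $c$ does not depend on $\eps$, $\mu$, or $\Psi$.

Consider first the linear term in~\eqref{eq:outer}. As $Q$ is a maximizer, \eqref{eq:tangent} gives $g(x)\leq G_\mu(Q)$ for $x\in\cS$. For general $x$, the terms in~\eqref{eq:g} that involve the decoupler contribute at most $(k+1)\log\Lambda$, while $\imath_{\ell,B_\ell}(x)\to D(\Phi_\ell(x_\ell)\|\bar\Phi_\ell)$ as $\eps\to0$. For small $\eps$ it follows that $g(x)\leq G_\mu(Q)-\gamma s/2$ for $x\notin\cS$. With $b_i:=\Pr[X^{(i)}\notin\cS]$ we thus have
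\begin{equation} \label{eq:linear}
\E\,g(X^{(i)})\leq G_\mu(Q)-\frac{\gamma s}{2}\,b_i\, .
\end{equation}

Now consider the defects. For $x\notin\cS$, the operator $\Delta_x$ is a difference of two operators that lie between $0$ and $\rho$ and have trace at most $b$. Hence $\norm{\Delta_x}_\rho^2\leq4b$. Applying the second inequality in~\eqref{eq:Lc} to $(\Delta_x)_{x\in\cS}$ then gives
\[
N\leq C'(W_k+b)
\]
for every state, where $C'$ depends only on $c$ and $|\cX|$. Fix $i$ and $\ell$, and put $W^*:=W_k(M_\ell R^i_{\ell,k})$. The auxiliary receivers are nested, so $R^i_{\ell,m}$ is a part of $R^i_{\ell,k}$. Therefore $N(M_\ell R^i_{\ell,m})\leq C'(W^*+b_i)$ for every $m$. We apply Lemma~\ref{lem:qdefect} and keep its negative term only for $m=k$. This yields
\[
\sum_{m\geq\ell}\nu_m\,\delta_{\ell,m}(M_\ell,R^i_{\ell,m})\leq\Bigl(CC'\eps^2-\frac{\gamma}{8k}\Bigr)W^*+\bigl(CC'\eps^2+C(\Lambda-1)^2\bigr)b_i\leq\frac{\gamma s}{2k}\,b_i
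\]
for small $\eps$. Together with~\eqref{eq:outer} and~\eqref{eq:linear}, this shows that $\sum_\ell\mu_\ell I(M_\ell:B_\ell^n)\leq nG_\mu(Q)$ for every code of every length. Hence $C_\mu(\Psi)\leq G_\mu(Q)\leq\max_pG_\mu(p)$.
\end{proof}

\section{Low-noise channels with constrained inputs} \label{sec:low}

Under a joint constraint the optimal inputs can be strongly correlated, and the auxiliary receivers can no longer be made weak. We compensate for this by the quality of the links. In this section $\cS=\cX$, and all systems are classical.

For a distribution $P$ on $\cX$, we write $P_{AL}$ and $Q_{AL}$ for the laws induced by $P$ and $Q$. For $L\in\{B_\ell,J_m,X\}$ put
\[
d'_L:=\sum_aP(a)\,D(P_{L|a}\|Q_{L|a})\, .
\]
We denote by $d'_L(R)$ the average of this quantity over the conditional laws of $X$ given $R$. By convexity it does not increase when a part of $R$ is discarded. The definitions give
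\begin{equation} \label{eq:eclass}
e_L(R)=d'_L(R)-I(A:L|R)\, .
\end{equation}
For an $\eps$-noiseless channel with $\eps\leq\frac12$, Fano's inequality gives $H(X_\ell|B_\ell)\leq f(\eps):=h(\eps)+\eps\log|\cX|$ for every input distribution.

\begin{mylem} \label{lem:cdefect}
Fix $q_0>0$ and $\Lambda\geq1$. There are $\eps_1>0$ and a function $\eta$ with $\eta(\eps)\to0$ as $\eps\to0$, depending only on $q_0$, $\Lambda$, and the input alphabets, with the following property. If $\Psi$ is $\eps$-noiseless with $\eps\leq\eps_1$, and $Q\geq q_0$ has a $(\Lambda,c)$-decoupler, then for all classical $M,R$,
\[
\delta_{\ell,m}(M,R)\leq-\frac1{2k}\,d'_{J_m}(MR)+\eta(\eps)\,d'_X(MR)\, .
\]
\end{mylem}
\begin{proof}
Write $B=B_\ell$ and $J=J_m$. We show that every distribution $P$ on $\cX$ satisfies
\begin{align}
d'_B&\leq\eps\,d'_X\, ,\label{eq:c1}\\
I(A:J)&\leq I(A:B)\, ,\label{eq:c2}\\
d_J-d_B&\leq\Bigl(1+\frac1{2k}\Bigr)d'_J+4\omega(\eps)\,d'_X\, ,\label{eq:c3}
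\end{align}
where $\omega(\eps)\to0$. We then apply \eqref{eq:c1} and \eqref{eq:c2} conditionally on $MR$, and \eqref{eq:c3} conditionally on $R$. By~\eqref{eq:eclass} and $d'_L(R)\leq d'_L(MR)$, this proves the lemma with $\eta(\eps)=\eps+4\omega(\eps)$.

The channel from $X$ to $B$ is a mixture, with weights $1-\eps$ and $\eps$, of the channel that outputs $A$ and some other channel. Joint convexity and data processing give~\eqref{eq:c1}.

For~\eqref{eq:c2}, let $a^*$ be a most likely value of $A$ and put $t:=1-P(a^*)$. The bound on the likelihood ratios gives
\[
I(A:J)\leq\sum_aP(a)D(P_{J|a}\|P_{J|a^*})\leq t\log\Lambda\, .
\]
The event $B\neq a^*$ has probability at most $t+\eps$, and it has probability at least $1-\eps$ given any $a\neq a^*$. Data processing to this event gives
\[
I(A:B)\geq\sum_{a\neq a^*}P(a)D(P_{B|a}\|P_B)\geq t\Bigl[(1-\eps)\log\frac1{t+\eps}-\log2\Bigr]\, .
\]
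This proves~\eqref{eq:c2} if $t$ and $\eps$ are at most some $t_0=t_0(\Lambda)>0$. If $t>t_0$, then $H(A)\geq t_0$. Since $J(j|x)\geq\bar J(j)/\Lambda$, the output $J$ can be generated from a copy of $X$ that is erased with probability $1/\Lambda$. Hence $I(A:J)\leq(1-1/\Lambda)H(A)\leq H(A)-t_0/\Lambda$. On the other hand $I(A:B)\geq H(A)-f(\eps)$, so~\eqref{eq:c2} holds once $f(\eps)\leq t_0/\Lambda$.

For~\eqref{eq:c3}, let $d_A:=D(P_A\|Q_A)$ and $z:=\norm{P_A-Q_A}_1$. Expanding $D(P_{AJ}\|Q_{AJ})$ in the two possible orders gives
\[
d_J=d_A+d'_J-K\, ,\qquad K:=\sum_jP(j)D(P_{A|j}\|Q_{A|j})\, .
\]
By Pinsker's inequality and convexity, $\lVert P_A-Q_{A|J}P_J\rVert_1\leq\sqrt{2K}$ and $\lVert P_J-Q_{J|A}P_A\rVert_1\leq\sqrt{2d'_J}$. The channel $Q_{J|A}$ contracts the distance between distributions by the factor $1-1/\Lambda$. Thus
\[
z\leq\sqrt{2K}+\norm{P_J-Q_J}_1\leq\sqrt{2K}+\sqrt{2d'_J}+(1-1/\Lambda)z\, ,
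\]
which gives $K\geq z^2/(4\Lambda^2)-d'_J$. Using $K\geq K/(2k)$, we find
\begin{equation} \label{eq:hyper}
d_J\leq d_A+\Bigl(1+\frac1{2k}\Bigr)d'_J-\frac{z^2}{8k\Lambda^2}\, .
\end{equation}
It remains to compare $d_A$ with $d_B$. Let $Y$ be obtained from $B$ by mapping all symbols outside $\cX_\ell$ to a fixed letter, so that $d_B\geq D(P_Y\|Q_Y)$. Then $\norm{P_Y-P_A}_1\leq2\eps$ and $\norm{Q_Y-Q_A}_1\leq2\eps$, and
\[
\norm{(P_Y-Q_Y)-(P_A-Q_A)}_1\leq2\eps\norm{P-Q}_1\, .
\]
For distributions $p,q$ we have $D(p\|q)=\sum_a(p_a-q_a)^2\varphi(p_a,q_a)$, where the function $\varphi(x,y):=\int_0^1\frac{1-t}{y+t(x-y)}\mathrm{d}t$ is bounded and uniformly continuous on $[0,1]\times[q_0/2,1]$. It follows that
\[
d_A-d_B\leq\omega(\eps)\norm{P-Q}_1^2\leq\omega(\eps)\,(2z^2+4d'_X)
\]
for some $\omega(\eps)\to0$. The last step uses $\norm{P-Q}_1\leq z+\sqrt{2d'_X}$. Adding this to~\eqref{eq:hyper} proves~\eqref{eq:c3} as soon as $2\omega(\eps)\leq1/(8k\Lambda^2)$.
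\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
For $\eps=0$ we have $G_\mu(p)=\sum_m\nu_mH(X_{\leq m})$. Since $\nu_k\geq\gamma$, this function is strictly concave and has a unique maximizer on $\cP$, which depends continuously on $\mu$. The maximizer has full support, for otherwise the derivative towards a distribution of full support in $\cP$ would be $+\infty$. By compactness of $\cM_\gamma$, its entries are at least some $2q_0>0$. Noise changes $G_\mu$ by at most $kf(\eps)$. By compactness again, every maximizer $Q$ of $G_\mu$ on $\cP$ therefore satisfies $Q\geq q_0$ for small $\eps$. In particular $H(X_\ell|X_{<\ell})\geq q_0>f(\eps)$, and Proposition~\ref{prop:ach} shows that $G_\mu(Q)$ is achievable.

For the converse, take the $(\Lambda,c)$-decoupler of Lemma~\ref{lem:dec}(i). Pinsker's inequality, \eqref{eq:Lc}, and the bound of the relative entropy by the $\chi^2$-divergence give
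\[
D(P_{J_k|a}\|Q_{J_k|a})\geq\frac c2\norm{P_{X|a}-Q_{X|a}}_2^2\geq\frac{cq_0}{2}D(P_{X|a}\|Q_{X|a})\, .
\]
Hence $d'_X(M_\ell R^i_{\ell,m})\leq d'_X(M_\ell R^i_{\ell,k})\leq\frac2{cq_0}d'_{J_k}(M_\ell R^i_{\ell,k})$ for every $m$. Lemma~\ref{lem:cdefect} now yields
\[
\sum_{m\geq\ell}\nu_m\,\delta_{\ell,m}(M_\ell,R^i_{\ell,m})\leq\Bigl(\frac{2\eta(\eps)}{cq_0}-\frac\gamma{2k}\Bigr)d'_{J_k}(M_\ell R^i_{\ell,k})\leq0
\]
for small $\eps$. By~\eqref{eq:outer}, $\sum_\ell\mu_\ell I(M_\ell:B^n_\ell)\leq n\,\E_{\bar p}\,g$, where $\bar p$ is the average input law of the code. Since $Q$ maximizes $G_\mu$ on the convex set $\cP$, \eqref{eq:tangent} gives $\E_p\,g\leq G_\mu(Q)$ for all $p\in\cP$. The distance from $\bar p$ to $\cP$ vanishes as $n\to\infty$, which completes the proof.
\end{proof}

The two converses use only two properties of $Q$. It satisfies the first-order condition for a maximum, and it is close to $u$ or bounded below by $q_0$, respectively. It therefore suffices to find such a stationary point, which is convenient for symmetric channels.

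\section{Applications} \label{sec:examples}

In the following examples $k=2$, both inputs are bits, and $\mu=(1,1)$.

\subsection{Two coupled wires}
Let $B_\ell$ be a copy of $X_\ell$ that is flipped with probability $\alpha$ if $X_1=X_2$, and with probability $\beta$ otherwise. Consider inputs with uniform marginals and $\Pr[X_1\neq X_2]=q$. For these the tangent $g$ is invariant under flipping both bits, so a stationary point in $q$ is stationary among all distributions. The best $q$ tends to $\frac12$ as $\alpha,\beta\to0$. For sufficiently small $\alpha$ and $\beta$, the sum capacity is thus
\begin{equation} \label{eq:wires}
C=\max_{q\in[0,1]}\bigl\{\log2+h(q)-2h\bigl((1-q)\alpha+q\beta\bigr)\bigr\}\, .
\end{equation}
For $\alpha\neq\beta$ the derivative at $q=\frac12$ does not vanish, so the maximizing inputs are correlated.

This value does not follow from the outer bound of Nair and El Gamal~\cite{nair07}. Choosing $X_1$ and $X_2$, with the maximizing law, as the two auxiliary variables of that bound shows that it admits the sum rate
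\[
C+\min\bigl\{I(X_1:X_2),\,I(X_1:X_2|B_1),\,I(X_1:X_2|B_2)\bigr\}\, .
\]
The conditional mutual informations vanish only if $(1-q)^2\alpha(1-\alpha)=q^2\beta(1-\beta)$. For $\beta=2\alpha$ and small $\alpha>0$ this fails, and the minimum is positive. By continuity and Theorem~\ref{thm:low}, the outer bound is strictly larger than the sum capacity on an open set of channels.

\subsection{Two coupled qubits}
Fix a vector $v\in\mathbb{R}^3$ with $0<\norm{v}_2<1$. Let $\Psi_\ell(x)$ be the qubit state with Bloch vector $(-1)^{x_\ell}v_{x_1\oplus x_2}$, where $v_0$ and $v_1$ are close to $v$. If they are not parallel, the crosstalk rotates the signals and the output states do not commute. The unperturbed links are regular. A rotation by $\pi$ about an axis orthogonal to $v_0$ and $v_1$ implements the flip of both bits, so the symmetry argument above applies. For $v_0,v_1$ sufficiently close to $v$, the sum capacity is
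\[
C=\max_{q\in[0,1]}\Bigl\{\log2+h(q)-2h\Bigl(\frac{1-\norm{(1-q)v_0+qv_1}_2}{2}\Bigr)\Bigr\}\, .
\]

\subsection{A soft Blackwell constraint}
Let $\cP_\theta:=\{p:\,p(1,1)\leq\theta\}$, which limits how often the two wires are active together. For every $\theta>0$ and sufficiently small noise, Theorem~\ref{thm:low} gives the sum capacity
\begin{equation} \label{eq:black}
\max_{p\in\cP_\theta}\bigl\{H(X_1X_2)-H(X_1|B_1)-H(X_2|B_2)\bigr\}\, .
\end{equation}
The case $\theta=0$ corresponds to the noisy Blackwell channel. It violates the support condition of the theorem, and the formula is then false. To see this, let the links be binary symmetric with small positive noise, and let $p$ attain~\eqref{eq:black}. Define a new channel that treats the input $(1,1)$ as $(0,1)$. Any code for it yields a code for the original channel that never uses $(1,1)$. Apply Proposition~\ref{prop:ach} to the new channel and the distribution $(1-t)p+t\delta_{(1,1)}$. The input entropy increases by $t\log\frac1t+O(t)$. The two conditional entropies change only by $O(t)$, because each pair $(X_\ell,B_\ell)$ has full support. For small $t>0$ the resulting rate exceeds~\eqref{eq:black}.

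\section{Discussion} \label{sec:conclusion}

Near generic orthogonal links, and near noiseless classical links, the single-letter formula for the sum capacity of a broadcast channel holds with no error term. The reason is that the defects in the telescoping sum vanish at the optimal input, and the contribution of the crosstalk to them is dominated by a negative term that is already present without crosstalk.

Several questions remain open. The admissible $\eps$ shrinks with $\gamma$, so for a fixed channel we do not determine the part of the boundary where one weight is much smaller than another. There it can pay to signal through the crosstalk itself. The sum capacity of the noisy Blackwell channel is not settled by our argument. For quantum outputs we have used that the links have full rank, and it would be interesting to know whether Theorem~\ref{thm:weak} holds for pure-state links with coherent crosstalk. Finally, our auxiliary receivers are generated from a copy of the input, so broadcast channels with quantum inputs require a further idea.

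\appendix

\section{Proof of Proposition~\ref{prop:ach}} \label{app:ach}

We follow the random binning method of~\cite{yassaee14}. Choose $r_\ell>0$ and $r'_\ell>H(X_\ell|B_\ell)$ with $r_\ell+r'_\ell<H(X_\ell|X_{<\ell})$. Draw the $n$ inputs independently from $p$. Apply independent random functions to each sequence $X_\ell^n$ to obtain indices $M_\ell$ and $F_\ell$ of rates $r_\ell$ and $r'_\ell$.

By privacy amplification~\cite{bennett95}, a random hash of $X_\ell^n$ at a rate below $H(X_\ell|X_{<\ell})$ is asymptotically uniform and independent of $X_{<\ell}^n$ in total variation. Hence the tuple $(M,F)$ of all indices is asymptotically uniform. By data compression with quantum side information~\cite{devetak03,renes12}, $X_\ell^n$ can be recovered with vanishing error from $B_\ell^n$ and a random hash at a rate above $H(X_\ell|B_\ell)$. Hence receiver $\ell$ can recover $M_\ell$ from $B_\ell^n$ and $F_\ell$. Fix functions for which both statements hold.

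Now replace the law of $(M,F)$ by the uniform one, and let the encoder sample the input from its conditional law given $(M,F)$. The probability that a decoding error occurs, or that the empirical distribution of the input is farther than $n^{-1/4}$ from $p$, still tends to zero. It therefore does so for a suitable fixed value of $F$. This gives codes of rates $r_\ell$ whose average input law tends to $p$. Letting $r_\ell$ approach $H(X_\ell|X_{<\ell})-H(X_\ell|B_\ell)$ proves the claim. \qed

\section{Regular links are generic} \label{app:generic}

\begin{myprop} \label{prop:generic}
Fix an input alphabet and an output system, both of size at least two. The regular links form an open and dense subset of all links, and the classical regular links form an open and dense subset of all classical links.
\end{myprop}
\begin{proof}
Recall that an input distribution with average output $\bar\Phi$ achieves capacity if and only if $D(\Phi(a)\|\bar\Phi)$ takes its maximal value at every $a$ in the support~\cite{schumacher01}.

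Let $\Phi$ be regular. The optimal inputs of nearby links are close to $u$, because $u$ is unique. Their supports therefore contain $\cS$. The strict inequalities of Definition~\ref{def:regular}(ii) persist, so the supports equal $\cS$. The remaining conditions are open as well.

For density, we may start from a link with positive definite and pairwise distinct states, so that $\chi(\Phi)>0$. Take an optimal input $u$ of minimal support $\cS$. The states indexed by $\cS$ are linearly independent. Otherwise a linear relation among them, whose coefficients must sum to zero, would let us shrink the support without changing $\bar\Phi$. For $a\notin\cS$ replace $\Phi(a)$ by $(1-t)\Phi(a)+t\bar\Phi$. By convexity, its relative entropy with respect to $\bar\Phi$ is then at most $(1-t)\chi(\Phi)$. Hence $u$ is still optimal, and the new link is regular for small $t>0$. All these steps can be carried out within the classical links.
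\end{proof}

\end{document}
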